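# Near-Optimality of SAGA for the Bregman Proximal Residual among Constant-Step Span Methods in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, recursive estimators such as SARAH and SPIDER reduce the cost of nonconvex finite-sum optimization from order $n^{2/3}$ to order $\sqrt n$. Jin et al. recently analyzed Bregman proximal SAGA in an arbitrary finite-dimensional normed space. Their bound contains a mini-batch constant of the norm and can be of order $n$, and they point to recursive estimators as a route to $\sqrt n$. We determine, up to a factor $\log n$, how far a change of linear estimator can improve their bound. The criterion is theirs: the expected squared Bregman proximal residual at a uniformly random iterate. We first remove the mini-batch constant, so that SAGA attains order $n^{2/3}$ in every norm. We then prove that order $n^{2/3}/\log n$ is necessary in the worst case over norms, strongly convex kernels and convex regularizers. The lower bound covers every method that uses a constant step, at most the inverse smoothness, and directions in the span of component gradients evaluated at its iterates. For norms within a factor $\rho$ of a Euclidean norm, the optimal dependence on $n$ in this class is $\min\{n^{2/3},\rho\sqrt n\}$, up to the same logarithm.

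## 1 Introduction

We consider the composite problem
$$
\min_{x\in\mathbf E}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),
$$
on a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$. The regularizer $h$ is convex. The components may be nonconvex and have $M$-Lipschitz gradients, and their average has an $L$-Lipschitz gradient. The initial gap is at most $\Delta$.

A $1$-strongly convex kernel $\psi$ defines the divergence $D_\psi(x',x):=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle$ and the update
$$
x_{k+1}=\operatorname{Prox}_\eta(x_k,g_k):=\arg\min_x\Big\{\langle g_k,x\rangle+h(x)+\frac1\eta D_\psi(x,x_k)\Big\},\tag{1.1}
$$
where $g_k$ estimates $\nabla f(x_k)$. Stationarity is measured by the step that the exact gradient would produce:
$$
\widetilde x_{k+1}:=\operatorname{Prox}_\eta(x_k,\nabla f(x_k)),\qquad \mathcal R_k:=\frac{x_k-\widetilde x_{k+1}}{\eta}.
$$
Throughout, $R$ is an independent uniform index in $\{0,\dots,K-1\}$.

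Jin et al. [1] study Ada-BPSG, which combines (1.1) with the SAGA estimator [2] and a step size capped at $\eta_{\max}$. With batch size $b$, they prove
$$
\mathbb E\|\mathcal R_R\|^2\le\frac{2\Delta}{K\eta_{\max}}
\qquad\text{when}\qquad
\frac1{\eta_{\max}}\gtrsim L+\frac{\sqrt{\sigma_b}\,nM}{b^{3/2}}.\tag{1.2}
$$
The constant $\sigma_b$ measures how poorly averaging reduces variance in the dual norm. It can be of order $b$: the unit vectors of $\ell_1^n$ give $\sigma_b\ge b/4$ for $b\le n/2$. In that case (1.2) certifies no saving over full gradients.

### 1.1 Related work and positioning

The Euclidean problem is well understood. Reddi et al. [3] obtained the step size $b^{3/2}/(nM)$ and the order $n^{2/3}$ for proximal SAGA. Recursive estimators [4, 5, 7] improve the order to $\sqrt n$, also with a proximal term and a constant step [6]. Lower bounds were developed in [5, 8]. Peng, Tang and Jia [9] recently proved that $\sqrt n$ is optimal for all randomized algorithms under component smoothness.

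In Bregman geometry, Dragomir, Even and Hendrikx [10] analyze SAGA under a gain condition on the kernel, and Zhang [11] obtains order $\sqrt n$ under kernel conditioning. Geometry-dependent factors also appear in earlier mini-batch analyses [13]. We know of no earlier lower bound above $\sqrt n$ that covers recursive estimators in the setting of [1].

Our proofs borrow several ideas. The removal of $\sigma_b$ is a replace-one stability argument, as in [14, 15], written with an exchangeable pair [16]. The kernel is part of the hard instance, as in the deterministic lower bound of [12]. Fitting a smooth function to a prescribed trajectory follows [17, 18], and one step uses the regret calculation for projected gradient descent [19].

**Table 1.** Coefficient of $M\Delta/\varepsilon^2$ in the gradient complexity when $L=M$. The last row concerns the residual at a uniformly random iterate and constant steps $\eta\le1/M$.

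| Result | Geometry | Methods | Order |
|---|---|---|---|
| Upper [3] | Euclidean | SAGA | $n^{2/3}$ |
| Upper [6] | Euclidean | recursive | $\sqrt n$ |
| Lower [9] | Euclidean | all | $\sqrt n$ |
| Upper [1] | any norm | SAGA | up to $n$ |
| **Upper (Theorem 3.3)** | any norm | SAGA | $n^{2/3}$ |
| **Lower (Theorem 3.7)** | worst norm and kernel | all span methods | $n^{2/3}/\log n$ |

The gap between the earlier rows leads to the question studied here:

*In a general normed space, which dependence on $n$ and $b$ can a gradient estimator achieve in (1.2)?*

### 1.2 Contributions

We answer this question for constant-step span methods (Definition 2.1), up to one logarithm.

- **Mini-batching without a geometric penalty.** All three convergence theorems of [1] hold with $\sigma_b$ replaced by $1$, in every norm.

- **A lower bound for all linear estimators.** Let $L=M$, $\eta\le1/M$ and $K\ge n/b$. We construct one instance on which every span method using $b$ gradients per iteration on average satisfies
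$$
\mathbb E\|\mathcal R_R\|^2\gtrsim\frac{nM\Delta}{b^{3/2}K\log(2n)}.
$$
The method may choose its indices and coefficients with full knowledge of the instance. Thus the term $nM/b^{3/2}$ in (1.2) is necessary, up to the logarithm, for recursive estimators too.

- **The transition from Euclidean to general geometry.** For norms within a factor $\rho$ of a Euclidean norm and steps $\eta\le1/L$, the optimal coefficient of $\Delta/\varepsilon^2$ for this criterion is
$$
\min\{nL,\ (n^2LM^2)^{1/3},\ \rho\sqrt n\,M\},
$$
up to the logarithm. Full gradients, SAGA and SPIDER attain the three terms, respectively.

## 2 Construction

The instance has three parts. One coordinate advances at a fixed speed and successively activates new blocks of variables. In each block, a method that has evaluated few components leaves part of the regularizer's force uncancelled. The kernel converts the accumulated effect into a large residual.

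### 2.1 Span methods

**Definition 2.1.** A *span method* with step $\eta$ and horizon $K$ runs (1.1) with
$$
g_k\in\operatorname{span}\{\nabla f_i(x_j):(i,j)\in\mathcal Q,\ j\le k\},
$$
where $\mathcal Q$ is the set of pairs it evaluates. The set and the coefficients may be random and may depend arbitrarily on the instance. The method has *budget* $b\ge1$ if
$$
\mathbb E\,\#\{(i,j)\in\mathcal Q:j\ge1\}\le bK.
$$
Its *cost* is $n+bK$, which includes a full gradient at $x_0$.

The class contains the SGD, SAG, SAGA, SVRG, SARAH, SPIDER and PAGE estimators. It allows importance sampling, shuffling, gradient momentum and adaptive scalar rescaling of the direction. It also contains Ada-BPSG started at $\eta_0=\eta_{\max}$, whose step then stays constant.

### 2.2 Why persistent errors are costly

Write $|\cdot|$ for the Euclidean norm. Our kernel contains the perspective function $|z|^2/(2\lambda)$. With $\beta=z/\lambda$, its gradient in $(z,\lambda)$ is $(\beta,-|\beta|^2/2)$. Errors in the $z$-direction therefore accumulate in $\beta$, and any growth of $|\beta|^2$ pushes $\lambda$ upward.

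Heuristically, this cancels the advantage of recursion. Over $\tau$ iterations, fresh errors of variance $1/b$ accumulate to squared length $\tau/b$. A recursive estimator has variance about $1/(b\tau)$, but its error persists and accumulates to the same squared length.

The non-Euclidean norm is what permits this effect. The kernel remains strongly convex while $\beta$ is bounded in that norm, even if $|\beta|$ is large.

### 2.3 Main instance

We normalize the step to $\eta=1$. Fix $b\ge1$, $n\ge96b$, $K\ge n/b$, $\rho\in[1,\infty]$ and $\ell\in(0,1]$. Set
$$
r=\Big\lfloor\frac n{96b}\Big\rfloor,\quad \tau=12r,\quad N=\Big\lfloor\frac{K-1}\tau\Big\rfloor,\quad
J=\lceil\log_2n\rceil,\quad G=48J,\quad A=4G\max\Big\{\sqrt b,\frac{\sqrt n}\rho\Big\}.
$$
Then $n/(16b)\le\tau\le n/(8b)$.

**Space and norm.** A point $x$ consists of a scalar $u$ and blocks $(z_m,p_m)$ for $0\le m<N$. Here $z_m=(s_m,y_m)\in\mathbb R\times\mathbb R^n$ and $p_m\in\mathbb R^J$, so the dimension is $O(bK)$. Define
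$$
\|y\|_{(\rho)}=\max\{\|y\|_\infty,|y|/\rho\},\qquad \nu(z)^2=s^2+\|y\|_{(\rho)}^2,
$$
$$
\nu(x)^2=u^2+\sum_m\big(|p_m|^2+\nu(z_m)^2\big),\qquad \|x\|=\nu(x)/3.
$$

**Domain and kernel.** Put
$$
\lambda(p)=1+\frac1J\sum_{l=1}^J2^{-l}p_l,\qquad \beta_m=\frac{z_m}{\lambda(p_m)},\qquad
\mathcal B=[-1,0]\times\{y:\|y\|_{(\rho)}\le1\}.
$$
The domain is
$$
X=\{x:\ 0\le u\le K\ell,\ \ 0\le p_{m,l}\le2^l,\ \ \beta_m\in\mathcal B\ \text{ for all }m,l\}.
$$
It is compact, and it is convex because $\lambda$ is affine and $\mathcal B$ is convex. On $X$ we have $1\le\lambda\le2$. Near $X$, the kernel is
$$
\psi_0(x)=\frac{u^2}2+\sum_m\Big(\frac{|p_m|^2}2+\frac{|z_m|^2}{2\lambda(p_m)}\Big).
$$
The $J$ coordinates of $p_m$ respond to forces of different sizes. This prevents a method from avoiding the cost by concentrating its errors in a few iterations.

**Objective.** Let $\omega(t)=t-\sin(2\pi t)/(2\pi)$ and
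$$
\chi_m(u)=\frac1r\,\omega\big(\operatorname{clip}_{[0,r]}(u/\ell-m\tau)\big).
$$
This $C^2$ function rises from $0$ to $1$ in $r$ steps. Its derivative vanishes at every multiple of $\ell$. Define $a_i\in\mathbb R^{1+n}$ by
$$
\langle a_i,(s,y)\rangle=2Gs+A\Big(y_i-\frac1n\sum_jy_j\Big).
$$
With $\iota_X$ denoting the convex indicator of $X$, set
$$
f_i(x)=-\sum_m\chi_m(u)\langle a_i,z_m\rangle,\qquad
h(x)=\iota_X(x)-\ell u+\sum_m\Big(Gs_m+2\sum_{l=1}^J2^lp_{m,l}\Big).
$$

**Initial point.** Take $u=0$. In every block take $\beta_m=-\mathbf e_0$, where $\mathbf e_0=(1,0,\dots,0)$, and let $p_m$ minimize $-G\lambda(p)+2\sum_l2^lp_l$ over its box. Each block then minimizes its own part of $h$.

## 3 Complexity Analysis

We first fix the problem class, then prove the upper bounds, and finally show that the instance of Section 2.3 matches them.

### 3.1 Assumptions

**Assumption 3.1.** Let $0<L\le M$, $\Delta>0$ and $\rho\in[1,\infty]$.

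1. **Kernel and regularizer.** The kernel $\psi:\mathbf E\to\mathbb R$ is $C^1$ and $1$-strongly convex. The function $h$ is proper, closed and convex, with compact domain $X\ni x_0$.
2. **Smoothness.** On $X$, the map $\nabla f$ is $L$-Lipschitz and each $\nabla f_i$ is $M$-Lipschitz, from $\|\cdot\|$ to the dual norm $\|\cdot\|_*$.
3. **Gap.** $F(x_0)-\inf F\le\Delta$.
4. **Distortion.** If $\rho<\infty$, some Euclidean norm $|\cdot|_H$ satisfies $|x|_H/\rho\le\|x\|\le|x|_H$ for all $x$.

The value $\rho=\infty$ allows every norm. Items 1 and 2 imply the geometric and smoothness hypotheses of the nonconvex theorem in [1], with relative smoothness constant $L$.

### 3.2 Variance bounds

The descent argument needs only the pairing of the sampling error with the next iterate. That pairing decreases like $1/b$ in every norm, even when the norm of the error does not.

**Lemma 3.2 (Mini-batch stability).** Let $v_1,\dots,v_n\in\mathbf E^*$ have mean $\bar v$, and let $v_B$ be their mean over a uniformly random $b$-element subset $B$. If $T:\mathbf E^*\to\mathbf E$ is $\eta$-Lipschitz, then
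$$
\mathbb E\langle\bar v-v_B,T(v_B)\rangle\le\frac{2\eta}{bn}\sum_{i=1}^n\|v_i\|_*^2.
$$

### 3.3 Upper-bound analysis

SAGA stores points $\phi_i^k$, initially equal to $x_0$. It draws a uniform $b$-element batch $B_k$ and uses
$$
g_k=\frac1b\sum_{i\in B_k}\big(\nabla f_i(x_k)-\nabla f_i(\phi_i^k)\big)+\frac1n\sum_i\nabla f_i(\phi_i^k).
$$
It then sets $\phi_i^{k+1}=x_k$ for $i\in B_k$. For varying steps we follow [1]: $\widetilde x_{k+1}$ uses $\eta_k$, and $\mathcal R_k$ is normalized by $\eta_{\max}$.

**Theorem 3.3.** Suppose Items 1–3 of Assumption 3.1 hold. Run SAGA with steps $\eta_k\in(0,\eta_{\max}]$, each chosen before $B_k$ is drawn. If
$$
\frac1{\eta_{\max}}\ge L+\frac{4nM}{b^{3/2}},
$$
then $\mathbb E\|\mathcal R_R\|^2\le2\Delta/(K\eta_{\max})$.

Moreover, Theorems 3.6, 3.8 and 3.11 of [1] (the convex, restarted and nonconvex guarantees) remain valid under their own hypotheses when $\sigma_b$ is replaced by $1$ in their step-size conditions.

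Two standard estimators cover the remaining regimes. Define
$$
\Lambda_b:=L+\frac nb\min\Big\{L,\ \frac M{\sqrt b},\ \frac{\rho M}{\sqrt n}\Big\}.
$$

**Theorem 3.4.** For each integer $b\in[1,n]$, there is a span method with budget $3b$ and step $\eta\le1/L$ such that, under Assumption 3.1,
$$
\mathbb E\|\mathcal R_R\|^2\le\frac{8\Lambda_b\Delta}K.
$$

### 3.4 Lower-bound analysis

The first lemma verifies that the construction is admissible.

**Lemma 3.5 (Regularity).** In Section 2.3, the function $\psi_0$ agrees near $X$ with a $C^1$, $1$-strongly convex function on $\mathbf E$. With this kernel, Assumption 3.1 holds with distortion $\rho$ and
$$
L=\frac{600G}{r\ell^2},\qquad M=\frac{600A}{r\ell^2},\qquad \Delta=K\ell^2.
$$

Call stage $m$ *light* if at most $n/2$ distinct components are evaluated at the iterates $x_j$ with $m\tau<j<(m+1)\tau$. The next lemma holds for each individual run.

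**Lemma 3.6 (Cost of a light stage).** Run any span method with step $1$ on the instance of Section 2.3. Then $\|x_k-\widetilde x_{k+1}\|\ge\ell/3$ for all $k<K$, and every light stage $m$ satisfies
$$
\sum_{k=m\tau+1}^{(m+1)\tau}\|x_k-\widetilde x_{k+1}\|^2\ge\frac\tau9.
$$

A stage accounts for only $\tau\ell^2$ of the initial gap. Taking $\ell$ as small as smoothness permits gives the main result.

**Theorem 3.7.** There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $b\ge1$, $K\ge n/b$ and $0<\eta\le1/L$, with $L,M,\Delta,\rho$ as in Assumption 3.1. There is an instance satisfying that assumption on which every span method with step $\eta$, horizon $K$ and budget $b$ has
$$
\mathbb E\|\mathcal R_R\|^2\ge\frac{c\Delta}K\max\Big\{\frac1\eta,\ \frac{\Lambda_b}{\log(2n)}\Big\}.
$$

In particular, take $L=M$ and $\rho=\infty$. If such a method guarantees the bound $2\Delta/(K\eta)$ from (1.2), then
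$$
\eta=O\Big(\frac{b^{3/2}\log(2n)}{nM}\Big).
$$
Once $\sigma_b$ is removed, the safeguard of [1] is therefore optimal in this class, up to the logarithm, at every batch size.

**Corollary 3.8.** Consider span methods with step at most $1/L$ that guarantee $\mathbb E\|\mathcal R_R\|^2\le\varepsilon^2$ on all instances satisfying Assumption 3.1. Let $\mathcal N(\varepsilon)$ be the infimum of their costs, and put
$$
\mathcal C=\min\{nL,\ (n^2LM^2)^{1/3},\ \rho\sqrt n\,M\}.
$$
Then, with absolute implied constants,
$$
n+\frac{\mathcal C\Delta}{\varepsilon^2\log(2n)}\ \lesssim\ \mathcal N(\varepsilon)\ \lesssim\ n+\frac{\mathcal C\Delta}{\varepsilon^2}.
$$

For $L=M$, the bounds for SPIDER and SAGA cross at $\rho=n^{1/6}$. For unrestricted norms, the usual Euclidean tunings of recursive estimators are polynomially worse than tuned SAGA. By Theorem 3.7, budget $b\asymp\sqrt n$ requires order $n^{3/4}/\log n$, and budget $b\asymp1$ requires order $n/\log n$.

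*Remark 3.9 (Scope of the lower bound).* The theorem concerns the uniformly random iterate used in [1]. It does not bound the best iterate; in our instance, $x_0$ itself has a small residual. It also does not cover steps that vary during the run, gradients at extrapolated points, or directions outside the span. The instance depends on $\eta$, $b$ and $K$, but not on the estimator.

## 4 Conclusion

The nonconvex guarantee of [1] can be improved by deleting its mini-batch constant. For general norms and a common smoothness bound, no constant-step span method with $\eta\le1/M$ improves the resulting guarantee by more than a logarithm. The Euclidean advantage of recursive estimators shrinks as the distortion of the norm grows. Up to that logarithm, it disappears at distortion $n^{1/6}$.

**Limitations and directions.** The kernel is constructed for the proof, so the result makes no claim about a prescribed kernel such as entropy. The constants are not optimized, and the logarithmic gap remains. Whether unrestricted algorithms can attain order $\sqrt n$ for the Bregman residual in every norm is left open.

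## A Proofs and Supplementary Details

### A.1 Auxiliary inequalities

For $x^+=\operatorname{Prox}_\eta(x,g)$ and $w\in X$, optimality gives the standard three-point inequality
$$
h(x^+)-h(w)+\langle g,x^+-w\rangle\le\frac1\eta\big[D_\psi(w,x)-D_\psi(w,x^+)-D_\psi(x^+,x)\big].\tag{A.1}
$$
Apply it to two directions $g,g'$, using each proximal point as the comparator for the other. Adding the results and using strong convexity gives
$$
\|\operatorname{Prox}_\eta(x,g)-\operatorname{Prox}_\eta(x,g')\|\le\eta\|g-g'\|_*.\tag{A.2}
$$

Write $\zeta_k=\nabla f(x_k)-g_k$ and $d_k=x_{k+1}-x_k$. Apply (A.1) to $x_{k+1}$ with $w=\widetilde x_{k+1}$, and to $\widetilde x_{k+1}$ with $w=x_k$. Add the smoothness bound
$$
f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),d_k\rangle+LD_\psi(x_{k+1},x_k).
$$
For $\eta_k\le1/L$, this yields the descent inequality also used in [1]:
$$
\begin{aligned}
F(x_{k+1})\le F(x_k)&+\langle\zeta_k,x_{k+1}-\widetilde x_{k+1}\rangle-\frac{\|x_{k+1}-\widetilde x_{k+1}\|^2}{2\eta_k}\\
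&-\frac12\Big(\frac1{\eta_k}-L\Big)\|d_k\|^2-\frac{\|x_k-\widetilde x_{k+1}\|^2}{2\eta_k}.
\end{aligned}\tag{A.3}
$$

### A.2 Proof of Lemma 3.2

The case $b=n$ is immediate. Otherwise, draw $I\in B$ and $I'\notin B$ uniformly, and let $B'$ be obtained by replacing $I$ with $I'$. The pair $(B,B')$ is exchangeable, and
$$
v_{B'}-v_B=\frac{v_{I'}-v_I}b,\qquad
\mathbb E[v_{B'}-v_B\mid B]=\frac n{b(n-b)}(\bar v-v_B).
$$
Therefore
$$
\begin{aligned}
\mathbb E\langle\bar v-v_B,T(v_B)\rangle
&=\frac{b(n-b)}{2n}\,\mathbb E\langle v_{B'}-v_B,T(v_B)-T(v_{B'})\rangle\\
&\le\frac\eta{2b}\,\mathbb E\|v_{I'}-v_I\|_*^2.
\end{aligned}
$$
Both indices are marginally uniform, so the last expectation is at most $\frac4n\sum_i\|v_i\|_*^2$. ∎

### A.3 Proof of Theorem 3.3

Let $\mathbb E_k$ denote expectation conditional on the history before $B_k$ is drawn. Put
$$
v_i=\nabla f_i(x_k)-\nabla f_i(\phi_i^k),\qquad S_k=\frac1n\sum_i\|x_k-\phi_i^k\|^2.
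$$
Then $\zeta_k=\bar v-v_{B_k}$ has conditional mean zero. By (A.2) and Lemma 3.2, every history-measurable $w$ satisfies
$$
\mathbb E_k\langle\zeta_k,x_{k+1}-w\rangle\le\frac{2\eta_k}{bn}\sum_i\|v_i\|_*^2\le\frac{2\eta_kM^2}bS_k.\tag{A.4}
$$

Let $\theta=b/n$. A refreshed entry contributes $\|d_k\|^2$ to $nS_{k+1}$. Any other entry contributes at most
$$
(1+2/\theta)\|d_k\|^2+(1+\theta/2)\|x_k-\phi_i^k\|^2.
$$
Hence $\mathbb E_kS_{k+1}\le(1-\theta/2)S_k+(2/\theta)\mathbb E_k\|d_k\|^2$. Since $S_0=0$,
$$
\sum_{k<K}\mathbb ES_k\le\frac{4n^2}{b^2}\sum_{k<K}\mathbb E\|d_k\|^2.
$$
Summing (A.3) and using (A.4) with $w=\widetilde x_{k+1}$ gives
$$
\frac{\eta_{\max}}2\sum_{k<K}\mathbb E\|\mathcal R_k\|^2
\le\Delta-\frac12\Big(\frac1{\eta_{\max}}-L-\frac{16\eta_{\max}n^2M^2}{b^3}\Big)\sum_{k<K}\mathbb E\|d_k\|^2.
$$
The step-size condition makes the bracket nonnegative. This proves the first assertion.

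In each proof of [1], the constant $\sigma_b$ enters through a single estimate. The nonconvex proof bounds the contribution of the noise by $2\sigma_b\eta_kM^2S_k/b$, and (A.4) supplies this bound with $\sigma_b=1$.

For the convex proof, let $\Delta_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$. Apart from $\eta_k\le1/\bar L$, where $\bar L$ is the relative smoothness constant, that proof needs
$$
\mathbb E_k\langle\zeta_k,d_k\rangle\le\frac1{4n}\sum_i\big(\Delta_i(x_k)+\Delta_i(\phi_i^k)\big).
$$
Its self-bounding hypothesis gives $\|v_i\|_*^2\le4M(\Delta_i(x_k)+\Delta_i(\phi_i^k))$. The required estimate thus follows from (A.4) with $w=x_k$ whenever $\eta_k\le b/(32M)$. Both step restrictions hold if $\eta_{\max}\le(\bar L+32M/b)^{-1}$. The restarted theorem is a consequence of the convex one. ∎

### A.4 Proof of Theorem 3.4

Suppose an estimator satisfies
$$
\sum_{k<K}\mathbb E\|\zeta_k\|_*^2\le\Gamma^2\sum_{k<K}\mathbb E\|d_k\|^2.\tag{A.5}
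$$
By Young's inequality, the two terms after $F(x_k)$ in (A.3) sum to at most $\eta\|\zeta_k\|_*^2/2$. With $\eta=1/(L+\Gamma)$, summation gives
$$
\mathbb E\|\mathcal R_R\|^2\le\frac{2(L+\Gamma)\Delta}K.
$$

Both estimators below compute a full gradient every $\lceil n/b\rceil$ iterations. Let $k_0\le k$ be the latest such iteration, so that $k-k_0\le n/b$.

*Reused full gradient.* Take $g_k=\nabla f(x_{k_0})$, which has budget $b$. Since $\|\zeta_k\|_*\le L\sum_{j=k_0}^{k-1}\|d_j\|$, Cauchy–Schwarz gives (A.5) with $\Gamma=nL/b$.

*SPIDER, for $\rho<\infty$.* Between full gradients, add to $g_{k-1}$ the mean of $\nabla f_i(x_k)-\nabla f_i(x_{k-1})$ over $b$ independent uniform indices. The budget is $3b$. The Euclidean dual norm satisfies $|g|_{H^*}\le\|g\|_*\le\rho|g|_{H^*}$. Orthogonality of martingale increments in that norm gives
$$
\mathbb E\|\zeta_k\|_*^2\le\frac{\rho^2M^2}b\sum_{j=k_0}^{k-1}\mathbb E\|d_j\|^2.
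$$
Thus (A.5) holds with $\Gamma=\rho\sqrt n\,M/b$.

Choosing the best of these two methods and SAGA proves the theorem. ∎

### A.5 Proof of Lemma 3.5

**Strong convexity.** The open convex set
$$
\mathcal O=\{x:\ 0<\lambda(p_m)<3,\ \nu(z_m)<2\lambda(p_m)\text{ for all }m\}
$$
contains $X$. For $x,x'\in\mathcal O$, direct calculation gives
$$
2D_{\psi_0}(x',x)=(u'-u)^2+\sum_m\big(|p_m'-p_m|^2+\lambda(p_m')|\beta_m'-\beta_m|^2\big).\tag{A.6}
$$
Within a block, $z'-z=\lambda'(\beta'-\beta)+(\lambda'-\lambda)\beta$. We also have $|\lambda'-\lambda|\le|p'-p|$, $\nu(\beta)<2$ and $\nu\le|\cdot|$. Therefore
$$
\nu(z'-z)^2\le\big(\lambda'|\beta'-\beta|+2|p'-p|\big)^2
\le7\big(\lambda'|\beta'-\beta|^2+|p'-p|^2\big).
$$
It follows that $\nu(x'-x)^2\le16D_{\psi_0}(x',x)$. Hence $\psi_0$ is $1$-strongly convex on $\mathcal O$ with respect to $\|\cdot\|=\nu/3$.

**Extension.** Let $\operatorname{dist}$ be Euclidean distance to $X$. Choose $\gamma>0$ with $\{\operatorname{dist}\le2\gamma\}\subset\mathcal O$, and put
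$$
Q(x)=\tfrac12|x|^2-c_1+c_2\operatorname{dist}(x)^2.
$$
Choose $c_1$ so that $Q\le\psi_0-2$ on $X$. Then choose $c_2\ge0$ so that $Q\ge\psi_0+1$ where $\gamma\le\operatorname{dist}\le2\gamma$. The function $Q$ is $C^1$ and $1$-strongly convex.

Let $H(t)=|t|$ for $|t|\ge1$ and $H(t)=(1+t^2)/2$ otherwise. The smoothed maximum
$$
\mathfrak m(a,a')=\tfrac12\big(a+a'+H(a-a')\big)
$$
is $C^1$, convex and nondecreasing in each argument. It also satisfies $\mathfrak m(a+t,a'+t)=\mathfrak m(a,a')+t$, so it preserves $1$-strong convexity.

Set $\psi=\mathfrak m(\psi_0,Q)$ where $\operatorname{dist}<2\gamma$, and $\psi=Q$ where $\operatorname{dist}>\gamma$. The definitions agree on the overlap, and $\psi=\psi_0$ near $X$. Strong convexity can be checked locally along lines, so it holds globally.

**Smoothness.** Since $A\ge4G$, we have $|\langle a_i,z\rangle|\le3A\,\nu(z)$. The mean of the $a_i$ is $2G\mathbf e_0$. On $X$, we have $\nu(z_m)\le3$.

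At each $u$, at most one $\chi_m$ has a nonzero first or second derivative, and
$$
|\chi_m'|\le\frac2{r\ell},\qquad |\chi_m''|\le\frac{2\pi}{r\ell^2}.
$$
For $x\in X$ and directions $w,w'$, it follows from $\ell\le1$ that
$$
|\nabla^2f_i(x)[w,w']|\le3A\Big(\frac{6\pi}{r\ell^2}+\frac2{r\ell}\Big)\nu(w)\nu(w')
\le\frac{600A}{r\ell^2}\|w\|\|w'\|.
$$
For $f$, replace $3A$ by $2G$. Integration along segments of $X$ proves both Lipschitz bounds.

**Gap and distortion.** On $X$, we have $f=-2G\sum_m\chi_m(u)s_m\ge0$, while $f(x_0)=0$. The choice of $x_0$ gives $h\ge h(x_0)-K\ell^2$. Finally, $|x|/\rho\le\nu(x)\le|x|$, so Item 4 holds with $|x|_H=|x|/3$. ∎

### A.6 Proof of Lemma 3.6

**One proximal step.** Suppose a direction $g$ has zero $u$- and $p$-components. By (A.6), the proximal problem separates into the scalar update $u^+=\min\{u+\ell,K\ell\}$ and one problem per block.

Fix a block, let $g^z$ be the $z$-component of $g$ there, and put $v=-g^z-G\mathbf e_0$. The block problem minimizes
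$$
-\lambda(p')\Big(\langle v,\beta'\rangle-\frac12|\beta'-\beta|^2\Big)+2\sum_l2^lp_l'+\frac12|p'-p|^2
$$
over $\beta'\in\mathcal B$ and the box for $p'$. Since $\lambda>0$, the point $\beta^+$ attains
$$
\delta:=\max_{\beta'\in\mathcal B}\Big\{\langle v,\beta'\rangle-\frac12|\beta'-\beta|^2\Big\},\tag{A.7}
$$
and
$$
p_l^+=\operatorname{clip}_{[0,2^l]}\Big(p_l-2^{l+1}+\frac\delta{J2^l}\Big).
$$
Consequently, whatever the current value of $p_l$,
$$
\delta\le J4^l\ \Longrightarrow\ p_l^+=0,\qquad
\delta\ge3J4^l\ \Longrightarrow\ p_l^+=2^l.\tag{A.8}
$$

**The scalar coordinate.** At a multiple of $\ell$, all $\chi_m'$ vanish. Every component gradient there has zero $u$- and $p$-components. The span condition and induction therefore give $u_k=k\ell$.

The exact-gradient step also increases $u$ by $\ell$, which proves the first assertion. The formulas above apply to both the actual and the exact-gradient steps.

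Now fix a light stage $m$. Write $\beta^k$ for the value of $\beta_m$ at $x_k$. Let $v_k$ and $\delta_k$ refer to the actual step from $x_k$ in this block, and let $\widetilde\delta_k$ refer to the exact-gradient step. Put
$$
\mathcal I=\{m\tau,\dots,(m+1)\tau-1\},\qquad q_k=\nu(x_k-\widetilde x_{k+1})^2.
$$
We must show that $\sum_{k\in\mathcal I}q_{k+1}\ge\tau$.

**The actual steps.** At the iterates $x_j$ with $j\le m\tau$, all component gradients vanish in block $m$. Before the stage we therefore have $v_k=-G\mathbf e_0$, and $\beta^{m\tau}=-\mathbf e_0$.

Let $U$ be the set of components evaluated at iterates $x_j$ with $m\tau<j<(m+1)\tau$. Since the stage is light, $|U|\le n/2$. Define
$$
\beta^*=(-1,t\mathbf 1_U),\qquad
t=\frac{2G}{A(1-|U|/n)}\le\min\Big\{\frac1{\sqrt b},\frac\rho{\sqrt n}\Big\}.
$$
Then $\beta^*\in\mathcal B$ and $\langle a_i,\beta^*\rangle=0$ for every $i\in U$.

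For $k\in\mathcal I$, the $z_m$-component of $g_k$ lies in the span of these $a_i$. Hence $\langle v_k,\beta^*\rangle=G$. Strong concavity in (A.7) gives
$$
\delta_k\ge G-\tfrac12|\beta^*-\beta^k|^2+\tfrac12|\beta^*-\beta^{k+1}|^2.
$$
Sum over the stage. Since $\frac12|\beta^*-\beta^{m\tau}|^2=\frac12|U|t^2\le n/(4b)\le4\tau$, we obtain
$$
\sum_{k\in\mathcal I}\delta_k\ge(G-4)\tau\ge36J\tau.\tag{A.9}
$$

**The exact-gradient steps.** For these steps, $v=G(2\chi_m(u_k)-1)\mathbf e_0$. The first coordinate of every point of $\mathcal B$ lies in $[-1,0]$, so
$$
\widetilde\delta_k\le G\big(1-2\chi_m(u_k)\big)_+\le G.
$$
Because $\chi_m(u_{m\tau+j})=\min\{1,j/r\}$ for $j\ge0$,
$$
\sum_{k\in\mathcal I}(\widetilde\delta_{k+1})_+\le G\sum_{j\ge1}(1-2j/r)_+\le\frac{Gr}4=J\tau.\tag{A.10}
$$

**Comparison.** If $q_{k+1}\ge4^J$ for some $k\in\mathcal I$, we are done because $4^J\ge\tau$. Otherwise, for each $k\in\mathcal I$, choose the least $l\in\{1,\dots,J\}$ such that
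$$
4^l>q_{k+1}\qquad\text{and}\qquad J4^l\ge\widetilde\delta_{k+1}.
$$
Such an index exists because $J4^J\ge G$.

By (A.8), coordinate $p_{m,l}$ of $\widetilde x_{k+2}$ is zero. If $\delta_k\ge3J4^l$, the same coordinate of $x_{k+1}$ would equal $2^l$, contradicting $q_{k+1}<4^l$. Thus $\delta_k<3J4^l$.

Minimality of $l$ gives $4^l\le4\max\{1,q_{k+1},\widetilde\delta_{k+1}/J\}$. Therefore
$$
\delta_k\le12J+12Jq_{k+1}+12(\widetilde\delta_{k+1})_+.
$$
Summing and using (A.9) and (A.10),
$$
36J\tau\le24J\tau+12J\sum_{k\in\mathcal I}q_{k+1}.
$$
Hence $\sum_{k\in\mathcal I}q_{k+1}\ge\tau$. Dividing by $9$ proves the lemma. ∎

### A.7 Proof of Theorem 3.7

**Scaling.** Take an instance run with step $1$ and having gap at most $\Delta_0$. Put $\kappa^2=\eta\Delta/\Delta_0$, start at $\kappa x_0$, and replace the functions by
$$
\kappa^2\psi(x/\kappa),\qquad \frac{\kappa^2}\eta f_i(x/\kappa),\qquad \frac{\kappa^2}\eta h(x/\kappa).
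$$
The kernel remains $1$-strongly convex, the smoothness constants are divided by $\eta$, and the gap is at most $\Delta$. Span runs with step $\eta$ are exactly the rescaled span runs with step $1$. In terms of the unscaled iterates,
$$
\mathbb E\|\mathcal R_R\|^2=\frac\Delta{K\eta}\cdot\frac1{\Delta_0}\sum_{k<K}\mathbb E\|x_k-\widetilde x_{k+1}\|^2.\tag{A.11}
$$

**A one-dimensional instance.** Take $f_i=0$, $\psi(u)=u^2/2$, $h(u)=-u+\iota_{[0,K]}(u)$ and $u_0=0$. After scaling, every span method has $\mathbb E\|\mathcal R_R\|^2=\Delta/(K\eta)$. This proves the theorem when $n<96b$, since then $\Lambda_b\le97L\le97/\eta$.

**The main case.** Suppose $n\ge96b$, and define
$$
\ell^2=\frac{600}{r\eta}\max\Big\{\frac AM,\frac GL\Big\}.
$$
Since $r\ge n/(192b)$ and $G=O(\log(2n))$, there is an absolute $c'>0$ such that
$$
\frac1{\eta\ell^2}\ge\frac r{2400G}\min\Big\{L,\frac M{\sqrt b},\frac{\rho M}{\sqrt n}\Big\}
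\ge\frac{c'(\Lambda_b-L)}{\log(2n)}.\tag{A.12}
$$
If $\ell>1$, the one-dimensional instance again suffices, by (A.12) and $1/\eta\ge L$.

If $\ell\le1$, use the instance of Section 2.3 with $\Delta_0=K\ell^2$. By Lemma 3.5, its scaled version satisfies Assumption 3.1 with the prescribed constants.

Each stage that is not light uses more than $n/2$ evaluations, and different stages use disjoint sets of iterates. The expected number of such stages is therefore at most $2bK/n$. We also have
$$
N\tau\ge K-\tau\ge\frac{7K}8,\qquad \tau\cdot\frac{2bK}n\le\frac K4.
$$
Lemma 3.6 now gives
$$
\sum_{k<K}\mathbb E\|x_k-\widetilde x_{k+1}\|^2\ge\max\Big\{\frac K{18},\frac{K\ell^2}9\Big\}.
$$
Substitute this into (A.11), and use (A.12) and $1/\eta\ge L$. ∎

### A.8 Proof of Corollary 3.8

For every $b\ge1$,
$$
b\Lambda_b=bL+\min\{nL,\ nM/\sqrt b,\ \rho\sqrt n\,M\}\ge\mathcal C,
$$
because $bL+nM/\sqrt b\ge(bL)^{1/3}(nM/\sqrt b)^{2/3}$.

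A method with budget $b$ also has budget $b'=\max\{b,n/K\}$. Theorem 3.7 applied with $b'$ shows that accuracy $\varepsilon$ requires
$$
n+bK\ge b'K\ge\frac{c\,\mathcal C\Delta}{\varepsilon^2\log(2n)}.
$$
The cost is also at least $n$, which completes the lower bound.

For the upper bound, take $b=\lceil(nM/L)^{2/3}\rceil$ if the middle term defining $\mathcal C$ is the smallest; in that case $b\le n$. Otherwise take $b=1$. In both cases $b\Lambda_b\le3\mathcal C$. Theorem 3.4 with $K=\lceil8\Lambda_b\Delta/\varepsilon^2\rceil$ then gives cost at most $4n+72\,\mathcal C\Delta/\varepsilon^2$. ∎
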